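# A Short Proof of the Optimal Competitive Ratios for Bandwidth Cost Minimization

Claude

*Autonomous unpublished manuscript*

Abstract— **A content delivery network pays some Internet Service Providers (ISPs) for its peak traffic and others for its average traffic. Adler, Sitaraman and Venkataramani showed that traffic can be routed online over such ISPs with competitive ratio 2 deterministically, and $\frac{e}{e-1}$ with randomization against an oblivious adversary. They also showed that both ratios are optimal. We give a short, self-contained proof for the same algorithms in the same model: any number of ISPs, arbitrary nonnegative prices, integral capacities, and integral traffic that fits within the total capacity. The proof assigns peak-billed and average-billed capacity to the units of traffic in opposite orders of price. No two units then compete for capacity, and the problem splits exactly into separate ski rental problems. The ratio 2 is immediate, and the ratio $\frac{e}{e-1}$ takes one elementary integral.**

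## I. Introduction

A Content Delivery Network (CDN) buys bandwidth from many ISPs. Every few minutes it must divide its current traffic among them, without knowing what the rest of the month will bring. Under an average (AVG) contract, it pays for each unit of traffic that it sends. Under a maximum (MAX) contract, it pays for its busiest moment, so bandwidth that has been used once is free for the rest of the month.

With one ISP of each kind and one unit of traffic, this is the ski rental problem: AVG is renting and MAX is buying. The general problem looks harder, because prices differ and capacities are bounded. What one unit pays seems to depend on where the other units go. This paper shows that a suitable numbering of the capacity removes that dependence.

### A. *Prior Work*

The model, the algorithms and the optimal ratios are due to Adler, Sitaraman and Venkataramani [1]. (There is a later journal version [2]; our comparison is with the text of [1].) Their algorithms imitate an offline optimum for the traffic seen so far, with MAX prices discounted by a factor $z$. After determining the structure of that optimum, their analysis takes four steps:

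1. The optimal MAX threshold does not decrease with time (Lemma 6).
2. An induction on time bounds the online AVG cost (Theorem 7 and Lemma 10).
3. A differential inequality controls how the optimum varies with $z$ (Lemma 11).
4. A change in the order of integration combines these bounds (Theorem 13).

For ski rental itself, the break-even rule goes back to Karlin, Manasse, Rudolph and Sleator [3]. The ratio $\frac{e}{e-1}$ is due to Karlin, Manasse, McGeoch and Owicki [4]; see also [5]. Our analysis of a single unit and our two lower bounds are these classical arguments, written out in full.

Splitting a problem into ski rental instances is also an established idea, and two uses of it are closest to ours. Lotker, Patt-Shamir and Rawitz [6] split additive multislope ski rental by taking differences of consecutive costs. Our Lemma 1 is an analogue of their Lemma 3.1. Their rental rates are fixed, and they recombine the instances by checking that purchases occur in order. Zhang, Hajiesmaili, Cai, Chen and Zhu [7] cut electricity demand under a peak charge into unit layers, a device also used in [8]. Their model has one peak price and one local generation price, and they treat the generation capacity as a separate constraint that couples the layers. Neither model includes arbitrary traffic together with many prices and capacities on both sides.

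### B. *Our Contributions*

Our contribution is a simpler proof of the main result of [1], namely its Theorems 7, 8, 13 and 14. The step that we add to the layering idea is the opposite-order pairing of Section II. It accounts for all prices and capacities at once, and lets each layer rent or buy regardless of the others.

In Section II, the pairing gives a closed formula for the offline optimum. In Section III, we compare the online cost with this formula term by term. None of the four steps above is needed, and no outside result is used. In Section IV, we observe that the upper bounds also hold with committed rates on MAX contracts and with AVG contracts that vary over time.

### C. *Problem Description*

*1) Network Contracts:* The billing period has $M$ time buckets. ISP $j$ has a unit cost $C_j\ge 0$ and an integral capacity $P_j$. If it carries $y_t^j$ units in bucket $t$, it bills $C_j\max_t y_t^j$ under a MAX contract, and $\frac{C_j}{M}\sum_t y_t^j$ under an AVG contract.

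*2) The Bandwidth Cost Minimization Problem:* The input is a sequence $I=\langle b_1,\dots,b_M\rangle$ of integers with $0\le b_t\le\sum_j P_j$. A routing consists of integers $0\le y_t^j\le P_j$ with $\sum_j y_t^j=b_t$. Its cost is the sum of the bills, and $C_{OPT}(I)$ is the least cost of a routing. An online algorithm knows the contracts and $M$, and routes bucket $t$ after seeing only $b_1,\dots,b_t$.

An algorithm $A$ is $c$-competitive if $C_A(I)\le c\cdot C_{OPT}(I)+\alpha$ on every instance, for some constant $\alpha$. For a randomized algorithm, the input is fixed in advance and the expected cost is used. The constant $\alpha$ is independent of the instance, including its contracts. (For fixed contracts all bills are bounded, so the definition would otherwise be vacuous.) Our upper bounds have $\alpha=0$.

## II. The Offline Algorithm

Cut ISP $j$ into $P_j$ *lines*, each able to carry one unit per bucket. Give each line the price $C_j$ if the contract is MAX, and $C_j/M$ if it is AVG. Number the lines of each kind in order of price:

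$$p_1\le\dots\le p_H\quad\text{(MAX)},\qquad\qquad a_1\le\dots\le a_N\quad\text{(AVG)}.$$

Put $p_k=\infty$ for $k>H$, $a_i=\infty$ for $i>N$, and $a_i=0$ for $i\le 0$.

Number the units of traffic in bucket $t$ from $1$ to $b_t$. The units numbered $k$, over all buckets, form *layer* $k$. We offer each unit two options:

> **Unit $k$ of bucket $t$ either *buys*, using MAX line $k$, or *rents*, using AVG line $b_t+1-k$.**

For example, when $b_t=4$ the prices on offer are as follows.

| Unit | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Buy | $p_1$ | $p_2$ | $p_3$ | $p_4$ |
| Rent | $a_4$ | $a_3$ | $a_2$ | $a_1$ |

No line is offered to two units of the same bucket. Hence *every* choice of finitely priced options is a routing.

Define the *charge* to layer $k$ as the sum of the prices of its rentals, plus $p_k$ if it ever buys. The cost of the routing is at most the sum of the charges. Indeed, the rentals add up to the AVG bills, and the peak of a MAX ISP is at most the number of its lines that are ever used.

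If layer $k$ always rents, its charges up to bucket $t$ and over the whole period are

$$R_k(t)=\sum_{s\le t}a_{b_s+1-k}\qquad\text{and}\qquad R_k=R_k(M).$$

Note that $R_k=0$ for $k>\max_t b_t$. Also, $p_k$ and $R_k$ are never both infinite, since $k>H$ implies $b_t+1-k\le N$. For integers $0\le h\le H$, let

$$C(h)=\sum_{k\le h}p_k+\sum_{k>h}R_k .$$

**Lemma 1:** $\displaystyle C_{OPT}=\min_h C(h)=\sum_{k\ge1}\min(p_k,R_k)$.

*Proof:* Take an optimal routing, and let $h$ be the sum of the peaks of its MAX ISPs. Its MAX bills equal the total price of $h$ distinct lines, which is at least $\sum_{k\le h}p_k$. In bucket $t$, at least $b_t-h$ units go to AVG ISPs, at a cost of at least

$$\sum_{i=1}^{b_t-h}a_i=\sum_{k>h}a_{b_t+1-k}.$$

Summing over $t$ gives $C_{OPT}\ge C(h)$. Therefore

$$C_{OPT}\ \ge\ \min_h C(h)\ \ge\ \sum_k\min(p_k,R_k)\ \ge\ C_{OPT}.$$

The middle inequality holds term by term. The last holds because each layer can always buy or always rent, whichever is cheaper. □

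Since the middle inequality is an equality of finite sums, it is an equality in every term.

**Corollary 2:** If $h$ minimizes $C(h)$, then $p_k\le R_k$ for $k\le h$, and $R_k\le p_k$ for $k>h$.

The offline algorithm OPT of [1] chooses a threshold $h$ that minimizes $C(h)$; we allow any rule for breaking ties. In each bucket, it sends $\min(b_t,h)$ units over the cheapest MAX lines and the rest over the cheapest AVG lines. In our terms, the units $k\le h$ buy and the units $k>h$ rent.

## III. Online Algorithms

For $0<z\le1$, the online algorithm $A_z$ of [1] treats bucket $t$ as follows. It runs OPT on $\langle b_1,\dots,b_t,0,\dots,0\rangle$ with all MAX prices multiplied by $z$, and copies the routing that OPT gives to bucket $t$.

**Lemma 3:** Under $A_z$, the charge to layer $k$ is $R_k$ if $R_k<zp_k$, and is at most $(1+z)p_k$ otherwise.

*Proof:* Apply Corollary 2 to the instance solved in bucket $t$. It shows that unit $k$ buys only if $R_k(t)\ge zp_k$, and rents only if $R_k(t)\le zp_k$. So if $R_k<zp_k$, the layer always rents. In any case, if its last rental is in bucket $t$, then its rentals total at most $R_k(t)\le zp_k$. Buying adds at most $p_k$. □

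### A. *Optimal Deterministic Online Algorithm*

**Theorem 4:** On every instance, $C_{A_1}\le 2\,C_{OPT}$.

*Proof:* By Lemma 3, layer $k$ is charged at most $2\min(p_k,R_k)$. Sum over $k$ and apply Lemma 1. □

**Theorem 5:** No deterministic online algorithm is $c$-competitive for any $c<2$.

*Proof:* Fix an integer $B\ge2$ and let $M=B^2$. Take a MAX ISP of unit cost $B$ and an AVG ISP of unit cost $M$, each of capacity 1. For $1\le d\le M$, let $I_d$ consist of $d$ ones followed by zeros. Then $C_{OPT}(I_d)=\min(d,B)$.

Let $\tau$ be the first bucket in which the algorithm uses the MAX ISP on $I_M$, with $\tau=\infty$ if there is none. The algorithm acts identically on $I_d$ and $I_M$ during the first $d$ buckets. Hence on $I_d$ it pays

$$d\quad\text{if } d<\tau,\qquad\qquad\text{at least }\ \tau-1+B\quad\text{if } d\ge \tau. \tag{1}$$

Take $d=\min(\tau,M)$. In both cases of (1), the cost $X$ satisfies $X\ge B$ and $X\ge 2C_{OPT}-1$. If the algorithm is $c$-competitive with $0\le c<2$, then $X\le c(X+1)/2+\alpha$. Thus $(2-c)B\le c+2\alpha$, which fails for large $B$. □

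### B. *Optimal Randomized Online Algorithm*

The algorithm $A_{Rand}$ of [1] draws $z\in(0,1]$ with density $e^z/(e-1)$ and then runs $A_z$.

**Theorem 6:** On every instance, $E[C_{A_{Rand}}]\le\frac{e}{e-1}\,C_{OPT}$.

*Proof:* Fix a layer $k$. If $p_k$ is $0$ or $\infty$, its charge is $\min(p_k,R_k)$ by Lemma 3. Otherwise let $u=\min(1,R_k/p_k)$. By Lemma 3, the charge is at most $(1+z)p_k$ for $z\le u$, and equals $up_k$ for $u<z\le 1$. Its expectation is therefore at most

$$\frac{p_k}{e-1}\left(\int_0^u(1+z)e^z\,dz+u\int_u^1e^z\,dz\right)=\frac{p_k}{e-1}\Big(ue^u+u(e-e^u)\Big)=\frac{e}{e-1}\min(p_k,R_k).$$

Sum over $k$ and apply Lemma 1. □

**Theorem 7:** No randomized online algorithm is $c$-competitive for any $c<\frac{e}{e-1}$.

*Proof:* Following Yao's method [9], we average over the instances in the proof of Theorem 5. Let $q=1-1/B$, and draw $d\in\{1,\dots,M\}$ so that $\Pr[d\ge t]=q^{t-1}$ for $1\le t\le M$. Then

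$$E[C_{OPT}]=\sum_{t=1}^{B}q^{t-1}=B(1-q^B).$$

By (1), a deterministic algorithm with finite $\tau$ has expected cost at least

$$\sum_{t=1}^{\tau-1}q^{t-1}+Bq^{\tau-1}=B.$$

One with $\tau=\infty$ has expected cost $E[d]=B(1-q^M)$. By conditioning on its random choices, we see that any randomized algorithm has expected cost at least $B(1-q^M)$. If it is $c$-competitive, then

$$1-q^{B^2}\le c\,(1-q^B)+\alpha/B.$$

Letting $B\to\infty$ gives $1\le c\,(1-1/e)$. □

## IV. Extensions

The proof does not require the lines of a MAX ISP to share a price, or the AVG lines to be the same in every bucket. This permits two changes to the model.

- A MAX contract may have an integral Committed Information Rate (CIR) $0\le Q_j\le P_j$, so that its bill is $C_j\max(0,\max_t y_t^j-Q_j)$.
- An AVG contract may have a different nonnegative price and integral capacity in each bucket, revealed together with $b_t$.

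**Theorem 8:** Theorems 4 and 6 hold under both changes, provided that each $b_t$ is at most the total capacity in bucket $t$.

*Proof:* Give $Q_j$ of the lines of MAX ISP $j$ the price 0. Its bill for a peak of $x$ is then the total price of its $x$ cheapest lines. As before, this is the price of $x$ distinct lines, and it is at most the price of all its lines that are ever used.

Sort the AVG lines separately in each bucket, obtaining prices $a_i^t$, and put $R_k(t)=\sum_{s\le t}a^s_{b_s+1-k}$. This quantity is known in bucket $t$, and the capacity assumption makes it finite for $k>H$. With these definitions, the proofs of Lemma 1, Corollary 2, Lemma 3 and Theorems 4 and 6 apply unchanged. □

## V. Concluding Remarks

The lower bounds in [1] rest on the fact that bandwidth cost minimization contains ski rental. The upper bounds follow from a converse: every instance with MAX and AVG contracts is a sum of ski rental instances with time-varying rents, one for each layer of traffic. This explains why the two problems have the same optimal ratios.

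Our argument does not cover AVG contracts with a CIR, where all layers share one prepaid volume, or $95^{th}$-percentile contracts. It would be interesting to know whether an approximate decomposition exists in those cases.
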